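# Transfer Learning in Functional Linear Regression: The Minimax Rate under Posterior Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under posterior drift, source and target samples have similar functional covariates but different slope functions. Hu and Lin (2025) bounded the error of slope estimation when the slopes differ by at most $h$ in the $\ell_1$ norm of their principal component coefficients. We determine the minimax rate of this problem, including its logarithmic factor. The rate is polynomially faster than their bound over a range of contrasts, and it shows that transfer helps at much larger values of $h$ than was known. More generally, we allow any number of sources, each with its own sample size and contrast, and express the minimax rate as a single integral. The rate is attained by successive soft-thresholding corrections along nested pools of data. An adaptive version needs only the ordering of the contrasts, and needs no information about them when they share a common bound. The analysis requires four moments of the scores and two moments of the noise.

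## 1 Introduction

Functional linear regression relates a scalar response to a random curve through a slope function. Suppose that the covariance eigenvalues decay like $k^{-\alpha}$ and the slope coefficients like $k^{-\beta}$, and write $\nu=\alpha+2\beta$. Hall and Horowitz (2007) showed that the optimal squared $L^2$ error from $n$ observations has order $n^{-(2\beta-1)/\nu}$. This rate can be slow, which makes data from related populations valuable.

Several transfer methods have been proposed for this model. Lin and Reimherr (2024) studied prediction with contrasts bounded in a reproducing kernel Hilbert space. Later work considered shared coefficient shapes (Jiao and McKeague 2025), control variates (Yang and Zhou 2026) and residual importance weights (Wu, Luo, and Zhang 2026). Our starting point is Hu and Lin (2025), who studied $N\gtrsim n$ source observations with $\ell_1$ contrast at most $h$. Their Theorem 1, tuned as in their Corollary 1, gives

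$$
\|\hat b-b\|_2^2=O_P\big(N^{-(2\beta-1)/\nu}+h^2\wedge n^{-(2\beta-1)/\nu}\big).\tag{1}
$$

To our knowledge, this is the best available bound for their model.

In this paper, we prove that the minimax rate in that model is

$$
(n+N)^{-\frac{2\beta-1}{\nu}}+\min\left\{h^2,\ \ h\left(\frac{\log(e+n^{-(\beta-1)/\nu}/h)}{n}\right)^{\beta/\nu},\ \ n^{-\frac{2\beta-1}{\nu}}\right\}.\tag{2}
$$

The middle term is absent from (1). It raises the largest useful contrast from $n^{-(\beta-1/2)/\nu}$ to $n^{-(\beta-1)/\nu}$. We obtain (2) as a special case of a formula for sources with different contrasts.

Our arguments draw on ideas from other models. Terms linear in an $\ell_1$ radius occur for normal means (Donoho and Johnstone 1994) and in high-dimensional transfer (Li, Cai, and Li 2022). The closest method is the confidence thresholding of Cai and Pu (2024), which projects a source estimator onto a target confidence band and is optimal up to logarithms in nonparametric regression. Each of our corrections is such a projection. Pooling along a known ranking of sources appears in Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026). The latter paper also finds the minimax rate for finite-dimensional parameters with source-specific $\ell_2$ biases. Our eigenfunction bounds follow the relative perturbation approach of Mas and Ruymgaart (2015), Wahl (2019) and Jirak and Wahl (2023).

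Two difficulties remain after these ideas are combined. The errors of an unbounded number of corrections must be added without losing a logarithm. In addition, the $\ell_1$ geometry is tied to an unknown basis, which must be estimated from heterogeneous, heavy-tailed data.

Our contributions are the following.

- We give matching upper and lower bounds for arbitrary source sizes and contrasts.
- We attain this rate without knowing the values of the contrasts.
- We weaken the conditions behind (1). Sub-Gaussian scores, fourth moments of the source noise and $n\lesssim N$ are not needed, and $\beta>\alpha/2+1$ is relaxed to $\beta>1$.

**Notations.** We write $\|\cdot\|_q$ for the $\ell_q$ norm of a sequence. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2[0,1]$. For a random variable, $\|\xi\|_{L^q}=(E|\xi|^q)^{1/q}$. Let $[x]_a=(-a)\vee(x\wedge a)$, and put

$$
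\rho=\beta/\nu,\qquad \zeta=(\beta-1)/\nu .
$$

For $\alpha,\beta>1$ we have $0<\zeta<\rho<1/2$ and $\nu>3$. Positive constants $c,C,\gamma$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha,\beta,\sigma,c_1,c_2,c_3$ from Section 3 unless stated otherwise. They never depend on the sample sizes, the contrasts or the number of sources.

## 2 Methodology Under Posterior Drift

### Models

We observe independent samples indexed by $l=0,\dots,L$. Sample $l$ consists of $n_l\ge2$ independent copies of $(X^{(l)},Y^{(l)})$, where

$$
Y^{(l)}-EY^{(l)}=\langle w^{(l)},X^{(l)}-EX^{(l)}\rangle+\epsilon^{(l)}.
$$

The noise is centered and independent of the covariate. Sample $0$ is the target, and we write $n=n_0$, $b=w^{(0)}$ and $N=n_1+\dots+n_L$.

### Contrast under Posterior Drift

As in Hu and Lin (2025), all covariance operators have the same unknown complete orthonormal eigenbasis $(\phi_k)$. Let $\xi_k^{(l)}=\langle X^{(l)}-EX^{(l)},\phi_k\rangle$ and $\lambda_k^{(l)}=E(\xi_k^{(l)})^2$. Put $b_k=\langle b,\phi_k\rangle$ and $\delta^{(l)}=b-w^{(l)}$. The contrast of source $l$ is $\|\delta^{(l)}\|_1=\sum_k|\langle\delta^{(l)},\phi_k\rangle|$. We bound it by $h_l$, where

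$$
0=h_0\le h_1\le\dots\le h_L\le h_{L+1}=\infty .
$$

The model of Hu and Lin is the case $h_1=\dots=h_L=h$.

### Transfer Learning under Posterior Drift

Within each sample, form $\lfloor n_l/2\rfloor$ disjoint pairs, take their differences and divide by $\sqrt2$. List the differences in increasing order of $l$ and call them $(X_i,Y_i)$. They are independent and satisfy

$$
Y_i=\langle X_i,b-\delta_i\rangle+\epsilon_i ,
$$

where $\delta_i=\delta^{(l)}$ for the sample $l$ that produced the $i$th difference. Now $X_i$ is centered, $\epsilon_i$ is symmetric, and the covariances are unchanged.

Pool $t$ consists of the first $m_t=2^t\lfloor n/2\rfloor$ differences. Here $t=0,\dots,J$, and $J$ is the largest index for which enough differences exist. Put

$$
p_t=m_t^{1/\nu},\qquad R_t=m_t^{-(2\beta-1)/\nu}=m_t^{-\rho-\zeta}.
$$

Let $(\hat\lambda_k^{(t)},\hat\phi_k^{(t)})$ be the eigenpairs of $m_t^{-1}\sum_{i\le m_t}X_i\otimes X_i$ in decreasing order. Choose signs so that $\langle\hat\phi_k^{(t)},\hat\phi_k^{(J)}\rangle\ge0$. For $k\le p_t$, define

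$$
\hat w_k^{(t)}=\frac1{m_t\hat\lambda_k^{(t)}}\sum_{i\le m_t}[Y_i]_{m_t^{1/3}}\langle X_i,\hat\phi_k^{(t)}\rangle,\qquad z_k^{(t)}=[\hat w_k^{(t)}]_{c_2k^{-\beta}},\tag{3}
$$

where $c_2k^{-\beta}$ is the bound on $|b_k|$ in Assumption 2 below. Set $z_k^{(t)}=0$ if $k>p_t$ or $\hat\lambda_k^{(t)}=0$.

> **Algorithm 1: Successive bias correction.**
>
> **Input:** A starting pool $T\in\{0,\dots,J\}$ and a constant $\kappa>0$.
>
> **Step 1.** Set $\hat b_k=z_k^{(T)}$ for all $k$.
>
> **Step 2.** For $t=T-1,\dots,0$, put $\tau_t=\kappa\{(T-t+1)/m_t\}^\rho$ and update
> $$\hat b_k\leftarrow z_k^{(t)}+[\hat b_k-z_k^{(t)}]_{\tau_t}\quad\text{for all }k.$$
>
> **Output:** $\hat b^{[T]}=\sum_{k\le p_T}\hat b_k\hat\phi_k^{(J)}$.

Each update adds the soft-thresholded residual $z^{(t)}-\hat b$. Thus a smaller pool that is closer to the target corrects the estimate obtained from the larger pools.

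## 3 Theoretical Properties

We use three conditions. They follow from Assumptions 1–5 of Hu and Lin (2025), whose bound on $b_k$ we read in absolute value.

**Assumption 1.** The covariance operators share the eigenbasis $(\phi_k)$. For some $\alpha>1$ and all $k,l$, we have $\lambda_k^{(l)}\le c_1k^{-\alpha}$ and $\lambda_k^{(l)}-\lambda_{k+1}^{(l)}\ge c_1^{-1}k^{-\alpha-1}$.

**Assumption 2.** For some $\beta>1$ and all $k,l$, we have $|b_k|\le c_2k^{-\beta}$ and $\|\delta^{(l)}\|_1\le h_l$.

**Assumption 3.** For all $k,l$, we have $E(\xi_k^{(l)})^4\le c_3(\lambda_k^{(l)})^2$ and $E(\epsilon^{(l)})^2\le\sigma^2$.

Let $\mathcal P$ be the class of models satisfying these conditions. We take $c_2,\sigma>0$, $c_3\ge3$, and $c_1$ large enough for $\mathcal P$ to be nonempty.

Let $v_t=h_l$, where $l$ is the sample that produced the last difference in pool $t$. In particular, $v_0=0$. Our first result splits the error of (3) into noise, a bias that is small in $\ell_1$, and a remainder.

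**Proposition 1.** *Suppose Assumptions 1–3 hold and $v_t\le1$. Orient the eigenfunctions so that $\langle\hat\phi_k^{(t)},\phi_k\rangle\ge0$. There is a constant $C_1$ such that, with probability at least $1-Cm_t^{-\gamma}$,*

$$
|z_k^{(t)}-b_k|\le U_k+D_k+V_k\qquad(k\ge1)
$$

*for nonnegative sequences satisfying*

$$
\|U\|_2^2\le CR_t,\qquad\|D\|_1\le C_1v_t,\qquad\|V\|_2^2\le v_t^2m_t^{-\rho-\zeta/2},
$$

$$
\sum_kU_k^2\,\mathbf 1\{U_k>C_1(x/m_t)^\rho\}\le CR_te^{-x}\quad\text{for all }x\ge1.\tag{4}
$$

To state the rate, let $M(u)=n+\sum_{l\ge1:\,h_l<u}n_l$ for $u>0$. This counts the observations whose contrast bound is below $u$. Define

$$
\theta(m,u)=u\wedge\left\{\frac{\log(em^{-\zeta}/u)}{m}\right\}^{\rho}\quad\text{for }0<u\le m^{-\zeta},
$$

and $\theta(m,u)=0$ for $u>m^{-\zeta}$. The rate is

$$
\boxed{\ \Psi=\int_0^\infty\theta\big(M(u),u\big)\,du.\ }\tag{5}
$$

Informally, $m$ observations measure $b_k$ with error $(k^\alpha/m)^{1/2}$, while $|b_k|\lesssim k^{-\beta}$. Every coefficient is therefore known to within about $m^{-\rho}$. Each further unit of $\ell_1$ contrast adds about this amount to the squared error.

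Let $T^*$ be the largest $T\le J$ with $R_T>24\Psi$, and set $T^*=0$ if there is none.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\kappa\ge2C_1$. There is a constant $C_\kappa$, depending also on $\kappa$, such that with probability at least $1-Cn^{-\gamma}$,*

$$
\|\hat b^{[T]}-b\|_2^2\le C_\kappa R_T\quad\text{for all }T\le T^*.
$$

*Moreover, $R_{T^*}\le48\Psi$. Hence $\|\hat b^{[T^*]}-b\|_2^2\le48C_\kappa\Psi$ on this event.*

No estimator can improve the order of this bound.

**Theorem 2.** *For all $L$, all sample sizes and all $h_1\le\dots\le h_L$,*

$$
\inf_{\hat b}\sup_{\mathcal P}P\big(\|\hat b-b\|_2^2\ge c\Psi\big)\ge\frac18 .
$$

*This holds even with Gaussian noise and one known Gaussian covariate distribution common to all samples.*

Thus $\Psi$ is the minimax rate in probability. To evaluate it, put $M_l=n_0+\dots+n_l$ and

$$
\psi(m,h)=h^2\wedge h\left\{\frac{\log(e+m^{-\zeta}/h)}m\right\}^\rho\wedge m^{-\rho-\zeta},
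$$

extended by continuity to $h=0$ and $h=\infty$.

**Corollary 1.** *We have*

$$
\max_{0\le l\le L}\psi(M_l,h_{l+1})\ \lesssim\ \Psi\ \lesssim\sum_{0\le l\le L:\ h_l<h_{l+1}}\psi(M_l,h_{l+1}).\tag{6}
$$

*If $h_1=\dots=h_L=h$, the minimax rate is (2). As $n\to\infty$, it is of smaller order than the target-only rate if and only if $N/n\to\infty$ and $h=o(n^{-(\beta-1)/\nu})$.*

The Gaussian models in Theorem 2 also satisfy the stronger distributional conditions of Hu and Lin, so (2) is the minimax rate over their class as well.

For a comparison with (1), take $N\ge n^2$ and $h=n^{-x}$ with $\zeta<x<\rho$. Then (2) has order $n^{-x-\rho}(\log n)^\rho$, which is smaller than (1) by a power of $n$. For example, let $\alpha=3/2$, $\beta=2$ and $h=n^{-3/11}$. Bound (1) gives the target-only rate $n^{-6/11}$, whereas the minimax rate is $n^{-7/11}(\log n)^{4/11}$.

**Remark 1.** With many sources, the maximum in (6) need not give the rate. Let $L=\lfloor(\log_2n)/(8\beta)\rfloor$, $M_L=n^2$ and $r=n^{-(2\beta-1/2)/\nu}$. For $l<L$, take $M_l=2^ln$ and $h_{l+1}=r(M_l/\log n)^\rho$. For these $l$ and $u\asymp h_{l+1}$, we have $\theta(M_l,u)\asymp(\log n/M_l)^\rho$. Each interval $(h_l,h_{l+1}]$ therefore contributes order $r$ to (5). Hence $\Psi\asymp r\log n$, while the maximum has order $r$.

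## 4 Adaptive Estimation

Algorithm 1 depends on the values of the contrasts only through the choice of $T$. We make this choice by the method of Lepski (1992).

> **Algorithm 2: Adaptive choice of the starting pool.**
>
> **Input:** Constants $\kappa,\kappa'>0$.
>
> **Step 1.** Compute $\hat b^{[0]},\dots,\hat b^{[J]}$ by Algorithm 1.
>
> **Step 2.** Let $\hat T$ be the largest $T\le J$ such that $\|\hat b^{[T]}-\hat b^{[S]}\|_2^2\le\kappa'R_S$ for all $S\le T$.
>
> **Output:** $\hat b=\hat b^{[\hat T]}$.

**Theorem 3.** *Let $\kappa\ge2C_1$ and $\kappa'\ge4C_\kappa$. For all $h_1\le\dots\le h_L$, Algorithm 2 satisfies*

$$
\sup_{\mathcal P}P\big(\|\hat b-b\|_2^2>96(\kappa'+C_\kappa)\Psi\big)\le Cn^{-\gamma}.
$$

Under a common contrast bound, the sources may be listed in any order. A single estimator then attains (2) for every $h\in[0,\infty]$.

**Remark 2.** For an arbitrary listing, Theorem 3 applies with $h_l=\max_{j\le l}\|\delta^{(j)}\|_1$. Since $\Psi\lesssim n^{-(2\beta-1)/\nu}$ always holds, a wrong ranking cannot make the rate worse than the target-only rate. The algorithm does use $\alpha,\beta,c_2$, and its two tuning constants must be large in terms of the class constants.

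## 5 Conclusion

We have determined the minimax rate of slope estimation under $\ell_1$ posterior drift for arbitrary source sizes and contrasts. Successive corrections attain it without knowledge of the contrast values. Our results retain the assumption of common eigenfunctions. They do not address unknown smoothness or the practical calibration of the tuning constants.

## References

- Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.
- Cai, T. T.; and Pu, H. 2024. Transfer learning for nonparametric regression: Non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.
- Chakraborty, A.; and Maity, S. 2026. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
- Donoho, D. L.; and Johnstone, I. M. 1994. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, 99: 277–303.
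- Hall, P.; and Horowitz, J. L. 2007. Methodology and convergence rates for functional linear regression. *Ann. Statist.*, 35: 70–91.
- Hanneke, S.; and Kpotufe, S. 2022. A no-free-lunch theorem for multitask learning. *Ann. Statist.*, 50: 3119–3143.
- Hu, X.; and Lin, Z. 2025. Transfer learning meets functional linear regression: No negative transfer under posterior drift. *AAAI*. arXiv:2412.14563.
- Jiao, S.; and McKeague, I. W. 2025. Coefficient shape transfer learning for functional linear regression. arXiv:2506.11367.
- Jirak, M.; and Wahl, M. 2023. Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.*, 412. arXiv:1802.02869.
- Lepski, O. V. 1992. Asymptotically minimax adaptive estimation I. *Theory Probab. Appl.*, 36: 682–697.
- Li, S.; Cai, T. T.; and Li, H. 2022. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *J. R. Stat. Soc. B*, 84: 149–173.
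- Lin, H.; and Reimherr, M. 2024. On hypothesis transfer learning of functional linear models. *ICML*. arXiv:2206.04277.
- Mas, A.; and Ruymgaart, F. 2015. High-dimensional principal projections. *Complex Anal. Oper. Theory*, 9: 35–63.
- Wahl, M. 2019. On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460.
- Wu, J.; Luo, S.; and Zhang, J.-T. 2026. Transfer learning for robust functional linear regression. arXiv:2612.09977.
- Yang, Y.; and Zhou, Z. 2026. Transfer learning for functional linear regression via control variates. arXiv:2601.17217.
- Yu, B. 1997. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, 423–435. Springer.

# Supplementary Material

## Preliminaries on Proofs

**The rate.** Let $u_*=\sup\{u>0:u\le M(u)^{-\zeta}\}\in(0,1]$. For $0<u<u_*$, put

$$
y(u)=M(u)^{-\zeta}/u,\qquad a(u)=\{\log(ey(u))/M(u)\}^\rho .
$$

Since $M$ is nondecreasing, $a$ is nonincreasing and $M(u)^{-\zeta}\ge u_*$ on this interval. Hence $y(u)\ge u_*/u$ and $a(u)\ge M(u)^{-\rho}\ge u_*^{\rho/\zeta}$. Restricting the integral to $(u_*/2,u_*)$ gives

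$$
\Psi=\int_0^{u_*}\{u\wedge a(u)\}\,du\ \ge\ \tfrac14u_*^{1+\rho/\zeta}.\tag{S.1}
$$

Every sample contributes at least $n_l/3$ differences. If $u\le v_t$, all differences from the samples counted by $M(u)$ lie in pool $t$. Therefore

$$
M(u)\le3m_t\quad(0<u\le v_t),\qquad M(u)\le6m_J\quad(u>0).\tag{S.2}
$$

Suppose $t=J$ or $v_t>u_*$. For $u$ slightly above $u_*$, we have $(6m_t)^{-\zeta}\le M(u)^{-\zeta}<u$. Letting $u\downarrow u_*$ and using (S.1) gives $R_t\le24\Psi$. Since $R_t\le2R_{t+1}$ and $v_0=0$, the definition of $T^*$ yields

$$
R_{T^*}\le48\Psi,\qquad v_{T^*}\le u_*\le1.\tag{S.3}
$$

Integrating over $(v_t/2,v_t)$ and using (S.2) also gives

$$
v_t(v_t\wedge m_t^{-\rho})\le C\Psi\qquad(t\le T^*).\tag{S.4}
$$

**A single pool.** When $t$ is fixed, we omit it from the notation. Then $m^{-2\rho}=p^\alpha/m$ and $R=p^{1+\alpha}/m$.

Let $\hat\Gamma=m^{-1}\sum_{i\le m}X_i\otimes X_i$. The eigenvalues $\lambda_k$ of $\Gamma=E\hat\Gamma$ are averages of the $\lambda_k^{(l)}$, so they satisfy Assumption 1. Summing the gaps shows that $\lambda_k\asymp\lambda_k^{(l)}\asymp k^{-\alpha}$ and that $\lambda_j-\lambda_k\ge cj^{-\alpha}(1-j/k)$ for $j<k$. With $g_{kj}=|\lambda_j-\lambda_k|$ for $j\ne k$, it follows that

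$$
\frac{\lambda_j\vee\lambda_k}{g_{kj}}\le C\frac{j\vee k}{|j-k|}.\tag{S.5}
$$

Set $g_{kk}=c_0\lambda_k/\{k\log(ek)\}$. By (S.5), we can choose the constant $c_0$ so that $g_{kk}\le\lambda_k$ and $g_{kk}\le g_{kj}$ for all $j$. Using (S.5) for $j\le2k$ and $g_{kj}\ge ck^{-\alpha}$ for $j>2k$, we obtain

$$
\sum_{j\ge1}\lambda_j/g_{kj}\le Ck\log(ek).\tag{S.6}
$$

Write $\Delta=\hat\Gamma-\Gamma$, $\Delta_{jj'}=\langle\phi_j,\Delta\phi_{j'}\rangle$ and $o_{kj}=\langle\hat\phi_k,\phi_j\rangle$, with the orientation $o_{kk}\ge0$. Define

$$
H_k=\sum_{j,j'}\frac{\Delta_{jj'}^2}{g_{kj}g_{kj'}},\qquad G=\{H_k\le1/16\text{ for all }k\le p\}.
$$

The event $G$ depends only on the covariates. Differencing preserves Assumption 3 with $2c_3$ in place of $c_3$, so independence gives $E\Delta_{jj'}^2\le C\lambda_j\lambda_{j'}/m$. By (S.6), Markov's inequality and $\nu>3$,

$$
P(G^c)\le Cp^3\log^2(ep)/m\le Cm^{-\gamma}.\tag{S.7}
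$$

## Proof of Theorem 1

The bound on $R_{T^*}$ is (S.3). We work on the event that $G$ holds for every pool and the conclusion of Proposition 1 holds for every $t\le T^*$. Its complement has probability at most $C\sum_tm_t^{-\gamma}\le Cn^{-\gamma}$. Constants in the error bounds below may depend on $\kappa$.

**Reduction to coefficients.** By Lemma S.2(a), any two estimates of $\phi_k$ oriented towards $\phi_k$ have inner product at least $7/8-1/8>0$. The algorithm's orientation therefore differs from this one by a sign depending only on $k$. Such signs cancel in the output, so we may assume $o_{kk}\ge0$ in every pool.

Apply Lemma S.2(c) and Minkowski's inequality to pool $J$. This gives

$$
E\Big\|\sum_{k\le p_J}b_k(\hat\phi_k^{(J)}-\phi_k)\Big\|_2^2\mathbf 1_G\le\frac{Cp_J^2}{m_J}=Cp_J^{1-\alpha}R_J .
$$

Outside a further event of probability $Cp_J^{1-\alpha}$, the squared norm is at most $R_J$. Since $\sum_{k>p_J}b_k^2\le CR_J$, it suffices to prove $\sum_k(\hat b_k-b_k)^2\le CR_T$.

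For $T=0$, this follows from Proposition 1 because $v_0=0$. Now let $1\le T\le T^*$, so that $\Psi\le R_T$. Put $I_{Tk}=\{z_k^{(T)}\}$ and $I_{tk}=[z_k^{(t)}-\tau_t,z_k^{(t)}+\tau_t]$ for $t<T$. Step 2 projects successively onto these intervals. With $\tau_{-1}=\infty$, Lemma S.1 gives

$$
\sum_k(\hat b_k-b_k)^2\le16\sum_{t=0}^T\sum_k\{\operatorname{dist}(b_k,I_{tk})\wedge\tau_{t-1}\}^2.\tag{S.8}
$$

For $t=T$, the distance is at most $U_k^{(T)}+D_k^{(T)}+V_k^{(T)}$. For $t<T$, it is at most

$$
U_k^{(t)}\mathbf 1\{U_k^{(t)}>\tau_t/2\}+D_k^{(t)}\mathbf 1\{D_k^{(t)}>\tau_t/2\}+V_k^{(t)}.
$$

We bound the three contributions separately.

**Noise.** Apply (4) with $x=T-t+1$, using $\kappa\ge2C_1$ and $R_t\le2^{T-t}R_T$. The contribution of the $U$ terms is at most

$$
C\sum_{t\le T}R_te^{-(T-t)}\le CR_T.
$$

**Remainder.** Since $v_t\le1$, we have $v_tm_t^{-\rho}\le v_t\wedge m_t^{-\rho}$. By (S.4),

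$$
\sum_{t\le T}\|V^{(t)}\|_2^2\le C\Psi\sum_tm_t^{-\zeta/2}\le C\Psi .
$$

**Bias.** For any $\tau>0$, we have $\sum_k(D_k\wedge\tau)^2\le\|D\|_1(\|D\|_1\wedge\tau)$. Since $\tau_{T-1}\le Cm_T^{-\rho}$, the term $t=T$ contributes at most $C\Psi$ by (S.4).

A term $t<T$ vanishes unless $t$ belongs to $\mathcal I=\{1\le t<T:\tau_t<2C_1v_t\}$. The thresholds satisfy

$$
2^\rho\le\tau_{t-1}/\tau_t\le2\qquad(1\le t<T),\tag{S.9}
$$

so these terms contribute at most $C\sum_{t\in\mathcal I}v_t\tau_t$.

Fix $t\in\mathcal I$ and $u\in(v_t/2,v_t)$. Since $\kappa\ge2C_1$, we have $v_t>m_t^{-\rho}$. Then (S.4) gives $v_tm_t^{-\rho}\le C\Psi\le CR_T$. Together with (S.2), this shows that

$$
2^{(T-t)(\rho+\zeta)}=R_t/R_T\le Cm_t^{-\zeta}/v_t\le Cy(u).
$$

Hence $T-t+1\le C\log(ey(u))$, and (S.2) gives $\tau_t\le Ca(u)$. Also $\tau_t\le4C_1u$, by the definition of $\mathcal I$.

By (S.9), any sum of distinct thresholds is at most a constant times its largest term. Consequently,

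$$
\sum_{t\in\mathcal I}v_t\tau_t=2\int_0^{u_*}\sum_{t\in\mathcal I}\tau_t\mathbf 1\{v_t/2<u<v_t\}\,du\le C\int_0^{u_*}\{u\wedge a(u)\}\,du=C\Psi .
$$

Thus (S.8) is at most $C(R_T+\Psi)\le CR_T$. ∎

## Proof of Theorem 2

Give all samples the same centered Gaussian covariate distribution, with the cosine eigenbasis and eigenvalues satisfying Assumption 1. Let the noise be $N(0,\sigma^2)$.

**Scales.** For $j\ge1$, put $u_j=2^{-j}u_*$, $y_j=y(u_j)\ge2^j$ and $A_j=u_j\wedge a(u_j)$. Monotonicity of $a$ gives $\Psi\le2\sum_ju_jA_j$.

Let $j_0$ be the first index with $u_j<a(u_j)$. Then $\sum_{j\ge j_0}u_jA_j=\frac43u_{j_0}^2$. Hence one of the sets $\mathcal J=\{1,\dots,j_0-1\}$ and $\mathcal J=\{j_0\}$ satisfies

$$
\sum_{j\in\mathcal J}u_jA_j\ge\Psi/5.\tag{S.10}
$$

Fix that set. For $j\in\mathcal J$, define

$$
K_j=A_j^{-1/\beta}\ge1,\qquad s_j=\lfloor u_j/A_j\rfloor,\qquad q_j=\lceil4y_j^{1/(2\beta)}\rceil .
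$$

In the first case, $K_j$ is nonincreasing in $j$, and

$$
s_j/K_j\le u_ja(u_j)^{-\zeta/\rho}\le u_jM(u_j)^\zeta=1/y_j .
$$

Thus $s_jq_j\le5K_jy_j^{-1/2}\le5\cdot2^{-j/2}K_j$. In the second case, $s_j=1$ and $y_j\le1/u_j$, so $s_jq_j\le5K_j$. In both cases, the sets

$$
\mathcal B_j=\lceil K_j\rceil+\sum_{i\in\mathcal J,\ i>j}s_iq_i+\{1,\dots,s_jq_j\}
$$

are disjoint, and $\mathcal B_j\subset[K_j,15K_j]$.

**The prior.** Divide $\mathcal B_j$ into $s_j$ groups of size $q_j$. Choose one index uniformly from each group, independently across groups. For a small constant $\varepsilon>0$, let $f_j=\varepsilon A_j\sum_k\phi_k$, where the sum runs over the chosen indices in $\mathcal B_j$. Set

$$
b=\sum_{j\in\mathcal J}f_j,\qquad w^{(l)}=\sum_{j\in\mathcal J:\ u_j>h_l}f_j .
$$

Then $|b_k|\le\varepsilon15^\beta k^{-\beta}$ and $\|\delta^{(l)}\|_1\le\varepsilon\sum_{u_j\le h_l}u_j\le2\varepsilon h_l$. For small $\varepsilon$, all these models belong to $\mathcal P$.

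**Testing.** The function $f_j$ enters the slopes of exactly $M(u_j)$ observations. Consider two models that differ only in the choice from one group of $\mathcal B_j$. Their Kullback–Leibler divergence is at most

$$
\frac{c_1\varepsilon^2}{\sigma^2}M(u_j)A_j^2K_j^{-\alpha}=\frac{c_1\varepsilon^2}{\sigma^2}M(u_j)A_j^{1/\rho}\le\frac{c_1\varepsilon^2}{\sigma^2}\log(ey_j)\le\frac14\log q_j .
$$

The last step holds for small $\varepsilon$ because $\log(ey_j)\le2\beta\log q_j$.

Fano's inequality states that any test among $q$ distributions with pairwise divergences at most $d$ has average error at least $1-(d+\log2)/\log q$ (Yu 1997). Apply it conditionally on the choices in all other groups. Since $q_j\ge4$, each chosen index is misidentified with probability at least $1/4$ under the prior.

Given an estimator $\hat b$, guess each index by the largest coefficient of $\hat b$ in its group. A wrong guess in $\mathcal B_j$ forces squared error at least $\varepsilon^2A_j^2/2$ on that group. Let $\Lambda$ be the sum of these amounts over all wrong guesses, and put $\Lambda_0=\frac{\varepsilon^2}2\sum_{j\in\mathcal J}s_jA_j^2$. Then

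$$
\Lambda\le\|\hat b-b\|_2^2,\qquad\Lambda\le\Lambda_0,\qquad E\Lambda\ge\Lambda_0/4 .
$$

It follows that $P(\Lambda\ge\Lambda_0/8)\ge1/8$. Finally, $s_j\ge u_j/(2A_j)$ and (S.10) give $\Lambda_0\ge\varepsilon^2\Psi/20$. ∎

## Proof of Theorem 3

On the event of Theorem 1, $\|\hat b^{[T^*]}-\hat b^{[S]}\|_2^2\le4C_\kappa R_S$ for all $S\le T^*$. Hence $\hat T\ge T^*$, and

$$
\|\hat b-b\|_2^2\le2\|\hat b^{[\hat T]}-\hat b^{[T^*]}\|_2^2+2\|\hat b^{[T^*]}-b\|_2^2\le2(\kappa'+C_\kappa)R_{T^*}.
$$

Now use $R_{T^*}\le48\Psi$. ∎

## Proof of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Put $B=m^{1/3}$, $f_i=\langle X_i,b-\delta_i\rangle$ and $r_i=[f_i+\epsilon_i]_B-[\epsilon_i]_B-f_i$. By Minkowski's inequality, $\|\langle X_i,\delta_i\rangle\|_{L^4}\le Cv$. Since $\beta>1$ and $v\le1$, we also have $\|f_i\|_{L^4}\le C$.

Observe that $|r_i|\le|f_i|$, and that $r_i=0$ if $|f_i|\vee|\epsilon_i|\le B/2$. With probability at least $1-Cm^{-1/3}$, every $|f_i|$ is at most $B/2$. On the intersection of this event with $G$, the eigenvalue equation for $\hat\Gamma$ gives

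$$
\hat w_k=\langle b,\hat\phi_k\rangle+\frac{\langle Z,\hat\phi_k\rangle}{\hat\lambda_k}-\frac{\langle\hat d,\hat\phi_k\rangle}{\hat\lambda_k}+\frac{S_k}{(m\hat\lambda_k)^{1/2}}\qquad(k\le p),\tag{S.11}
$$

where

$$
Z=\frac1m\sum_iX_ir_i\mathbf 1\{|\epsilon_i|>B/2\},\qquad\hat d=\frac1m\sum_iX_i\langle X_i,\delta_i\rangle,
$$

$$
S_k=\sum_ix_{ik}[\epsilon_i]_B,\qquad x_{ik}=\frac{\langle X_i,\hat\phi_k\rangle}{(m\hat\lambda_k)^{1/2}} .
$$

**First term.** We have $\langle b,\hat\phi_k\rangle-b_k=b_k(o_{kk}-1)+\sum_{j\ne k}b_jo_{kj}$. Lemma S.2(c) and (S.5) give

$$
\|(\langle b,\hat\phi_k\rangle-b_k)\mathbf 1_G\|_{L^2}\le\frac C{\sqrt m}\Big\{k^{1-\beta}+\sum_{j\ne k}j^{-\beta}\frac{j\vee k}{|j-k|}\Big\}\le\frac C{\sqrt m}.
$$

Indeed, the sum over $k/2\le j\le2k$ is $O(k^{1-\beta}\log(ek))$, and the rest is at most $2\sum_jj^{-\beta}$. By Markov's inequality, these errors are at most $m^{-\rho}$ for all $k\le p$, outside a subset of $G$ of probability $Cp^{1-\alpha}$.

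**Second term.** The noise is independent of the covariates, and $P(|\epsilon_i|>B/2)\le CB^{-2}$. Bounding the squared mean and the variance separately gives

$$
E\langle Z,\phi_j\rangle^2\le C\lambda_j(B^{-4}+B^{-2}/m)\le C\lambda_jm^{-4/3}.
$$

By Lemma S.2(a,b), $E\sum_{k\le p}\hat\lambda_k^{-2}\langle Z,\hat\phi_k\rangle^2\mathbf 1_G\le Cp^{1+\alpha}m^{-4/3}$. So these terms are also at most $m^{-\rho}$ in absolute value, outside a subset of $G$ of probability $Cpm^{-1/3}$.

**Third term.** Let $d=E\hat d$, $d_j=\langle d,\phi_j\rangle$ and $\bar\delta_j=m^{-1}\sum_i|\langle\delta_i,\phi_j\rangle|$. The common eigenbasis and the moment bounds give

$$
|d_j|\le C\lambda_j\bar\delta_j,\qquad\sum_j\bar\delta_j\le v,\qquad E\langle\hat d-d,\phi_j\rangle^2\le C\lambda_jv^2/m .
$$

The third term is at most $D_k+V_k$ in absolute value, where

$$
D_k=\frac{|d_k|}{\hat\lambda_k},\qquad V_k=\frac1{\hat\lambda_k}\Big|\langle\hat d-d,\hat\phi_k\rangle+\sum_{j\ne k}d_jo_{kj}\Big| .
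$$

Set $D_k=V_k=0$ for $k>p$. On $G$ we have $\|D\|_1\le Cv$.

For $k\le p$, (S.5) and $\alpha>1$ imply $\lambda_j^{3/2}/g_{kj}\le C(1+\sqrt p/|j-k|)$. To see this, use $j\vee k\le|j-k|+j$ when $j\le2k$, and $j\vee k\le2|j-k|$ otherwise. Lemma S.2 now yields

$$
\|V_k\mathbf 1_G\|_{L^2}\le C\Big(\frac{p^\alpha}m\Big)^{1/2}\Big\{v+\sqrt p\sum_{j\ne k}\frac{\bar\delta_j}{|j-k|}\Big\}.
$$

Minkowski's inequality in the index $k$ gives $E\|V\|_2^2\mathbf 1_G\le Cv^2R$. The stated bound on $V$ therefore fails on a subset of $G$ of probability at most $Cm^{-\zeta/2}$.

**Fourth term and clipping.** Since $|b_k|\le c_2k^{-\beta}$, we have $|z_k-b_k|\le|\hat w_k-b_k|\wedge2c_2k^{-\beta}$. A minimum is at most any weighted geometric mean, so

$$
k^{-\beta}\wedge(k^\alpha S_k^2/m)^{1/2}\le(k^{-\beta})^{\alpha/\nu}(k^\alpha S_k^2/m)^{\beta/\nu}=(S_k^2/m)^\rho .
$$

By (S.11), we may take $U_k=Cm^{-\rho}(1+S_k^2)^\rho$ for $k\le p$ and $U_k=c_2k^{-\beta}$ for $k>p$.

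By Lemma S.3, the $s$th largest of $(U_k)_{k\le p}$ is at most $C_2\{\log(ep/s)/m\}^\rho$ for a constant $C_2$. Since $2\rho<1$, summing gives $\|U\|_2^2\le CR$.

Choose $C_1\ge c_2\vee4^\rho C_2$, large enough also for the bound on $D$. If $U_k>C_1(x/m)^\rho$ with $x\ge1$, then $k\le p$ and its rank satisfies $s<pe^{1-4x}$. The left side of (4) is thus at most

$$
Cm^{-2\rho}\sum_{1\le s<pe^{1-4x}}(p/s)^{1/2}\le CRe^{-2x}.
$$

Since $\alpha>1$, $\zeta>0$ and $\nu>3$, all exceptional probabilities, including (S.7), are at most $Cm^{-\gamma}$. ∎

*Proof of Corollary 1.* Let $I(m,h)=\int_0^h\theta(m,u)\,du$. We first show that $I\asymp\psi$.

For $0<h\le m^{-\zeta}$, integration over $(h/2,h)$ gives $I(m,h)\ge h\theta(m,h)/4$. Jensen's inequality gives

$$
I(m,h)\le h^2\wedge h\{\log(e^2m^{-\zeta}/h)/m\}^\rho .
$$

The second expression is at most $Cm^{-\rho-\zeta}$ in this range, so $I\asymp\psi$ there. For $h>m^{-\zeta}$, both $I(m,h)=I(m,m^{-\zeta})$ and $\psi(m,h)$ have order $m^{-\rho-\zeta}$.

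The function $\theta$ is nonincreasing in $m$, and $M(u)\le M_l$ for $u\le h_{l+1}$. Hence $\Psi\ge I(M_l,h_{l+1})$. Also $M(u)=M_l$ on $(h_l,h_{l+1})$, which gives the upper bound in (6).

For a common $h$, (6) becomes $\Psi\asymp\psi(n,h)+\psi(n+N,\infty)$, which is (2). With $x=hn^\zeta$, we have

$$
n^{\rho+\zeta}\psi(n,h)=x^2n^{1/\nu}\wedge x\log^\rho(e+1/x)\wedge1 .
$$

This tends to zero exactly when $x\to0$, which proves the last assertion. ∎

## Auxiliary Lemmas and Proofs

**Lemma S.1.** *Let $I_T=\{x_T\}$. For $t<T$, let $I_t$ be a closed interval of length $2\tau_t$, and let $x_t$ be the projection of $x_{t+1}$ onto $I_t$. Put $\tau_{-1}=\infty$. For every real $x$,*

$$
|x_0-x|\le4\max_{0\le t\le T}\{\operatorname{dist}(x,I_t)\wedge\tau_{t-1}\}.
$$

*Proof.* By translation and reflection, assume $x=0<x_0$. For $s<T$, we have $x_s\le x_{s+1}\vee\min I_s$. Hence there is a smallest $t$ with $\min I_t>x_0/2$, and it satisfies $\operatorname{dist}(0,I_t)>x_0/2$. This settles the case $t=0$.

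If $t\ge1$, the same inequality gives $x_0\le x_{t-1}\vee(x_0/2)$. Thus $I_{t-1}$ contains both $x_{t-1}\ge x_0$ and a point at most $x_0/2$. It follows that $\tau_{t-1}\ge x_0/4$. ∎

**Lemma S.2.** *For every pool and every $k\le p$, the following hold.*

*(a) On $G$, $\hat\lambda_k\ge3\lambda_k/4$ and $o_{kk}^2\ge7/8$.*

*(b) Let $q\in\{2,4\}$, and let $Z$ be a random function, possibly dependent on the data. If $\|\langle Z,\phi_j\rangle\|_{L^q}^2\le A\lambda_j$ for all $j$, then $\|\langle Z,\hat\phi_k\rangle\mathbf 1_G\|_{L^q}^2\le CA\lambda_k$.*

*(c) For $j\ne k$, $Eo_{kj}^2\mathbf 1_G\le C\lambda_j\lambda_k/(mg_{kj}^2)$. Moreover, $E\|\hat\phi_k-\phi_k\|_2^2\mathbf 1_G\le Ck^2/m$.*

*Proof.* On $G$, the Cauchy–Schwarz inequality gives $|\langle f,\Delta f\rangle|\le\frac14\sum_jg_{kj}\langle f,\phi_j\rangle^2$ for all $f$. Apply the min–max principle on the span of $(\phi_j)_{j\le k}$ and on the closed span of $(\phi_j)_{j\ge k}$. This yields $|\hat\lambda_k-\lambda_k|\le g_{kk}/4$. Hence $\hat\lambda_k\ge3\lambda_k/4$, and $|\hat\lambda_k-\lambda_j|\ge3g_{kj}/4$ for $j\ne k$.

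Since $(\hat\lambda_k-\lambda_j)o_{kj}=\langle\Delta\phi_j,\hat\phi_k\rangle$, we obtain

$$
|o_{kj}|\le\frac4{3g_{kj}}|\langle\Delta\phi_j,\hat\phi_k\rangle|\qquad(j\ne k).\tag{S.12}
$$

Let $Q=\sum_{j\ne k}g_{kj}o_{kj}^2$, which is finite. By (S.12) and the Cauchy–Schwarz inequality,

$$
Q\le\tfrac{16}9H_k(Q+g_{kk})\le\tfrac19(Q+g_{kk}).
$$

Thus $Q\le g_{kk}/8$. Since $g_{kj}\ge g_{kk}$, this proves (a).

It also gives $\sum_jg_{kj}o_{kj}^2\le2g_{kk}$. Hence, on $G$,

$$
\langle Z,\hat\phi_k\rangle^2\le2g_{kk}\sum_j\langle Z,\phi_j\rangle^2/g_{kj}.
$$

Taking $L^{q/2}$ norms and using (S.6) proves (b).

For (c), apply (b) to $Z=\Delta\phi_j$ with $A=C\lambda_j/m$, and use (S.12). Finally, $\|\hat\phi_k-\phi_k\|_2^2\le2\sum_{j\ne k}o_{kj}^2$, and (S.5) gives

$$
\sum_{j\ne k}\frac{\lambda_j\lambda_k}{g_{kj}^2}\le C\sum_{j\le2k,\ j\ne k}\frac{k^2}{(j-k)^2}+C\sum_{j>2k}(k/j)^\alpha\le Ck^2 .\qquad∎
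$$

**Lemma S.3.** *Let $S_{(s)}^2$ be the $s$th largest of the variables $(S_k^2)_{k\le p}$ in (S.11). On $G$, outside an event of probability $C(pm^{-1/3}+p^{-1/4})$,*

$$
S_{(s)}^2\le C\log(ep/s)\quad\text{for all }1\le s\le p.
$$

*Proof.* Put $x_i=(x_{ik})_{k\le p}$ and $W=\sum_i[\epsilon_i]_B^2x_ix_i^{\mathrm T}$. On $G$, the matrix $\sum_ix_ix_i^{\mathrm T}$ is the identity. The conditional mean $\bar W$ of $W$ given the covariates therefore satisfies $\|\bar W\|_{\rm op}\le\sigma^2$.

Lemma S.2 with $q=4$ gives $Ex_{ik}^4\mathbf 1_G\le Cm^{-2}$. Since $E[\epsilon_i]_B^4\le\sigma^2m^{2/3}$, it follows that $E(W-\bar W)_{jk}^2\mathbf 1_G\le Cm^{-1/3}$. Apply Markov's inequality to each diagonal entry of $W-\bar W$ at level $1$, and to its Frobenius norm at level $\sqrt p$. Outside an event of probability $Cpm^{-1/3}$, we get

$$
\max_kW_{kk}\le\sigma^2+1,\qquad\|W\|_{\rm op}\le\sigma^2+\sqrt p .
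$$

Condition on covariates and absolute errors for which $G$ and these bounds hold. By symmetry, the signs of the errors are independent Rademacher variables. Each $S_k$ is then sub-Gaussian with variance proxy $W_{kk}$, so $E\exp(S_k^2/C')\le2$ with $C'=4(\sigma^2+1)$.

Let $F_s=(\sum_{j\le s}S_{(j)}^2)^{1/2}$. By convexity,

$$
\exp\{F_s^2/(C's)\}\le s^{-1}\sum_{k\le p}\exp(S_k^2/C').
$$

Therefore $EF_s^2\le C's\log(2p/s)$ and $P\{F_1^2>C'\log(2p^2)\}\le1/p$. The second bound proves the assertion for $s<p^{3/4}$, where $\log(ep/s)\ge\frac14\log(ep)$.

For larger $s$, we use the Efron–Stein inequality. It states that $\operatorname{Var}F\le\sum_iE(F-F^{(i)})_+^2$, where $F^{(i)}$ is obtained by resampling the $i$th independent input (Boucheron, Lugosi, and Massart 2013, Theorem 3.1). Now $F_s$ is the maximum of $\sum_i[\epsilon_i]_B\,x_i^{\mathrm T}\omega$ over unit vectors $\omega$ with at most $s$ nonzero entries. Evaluating each resampled sum at a maximizer gives

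$$
\operatorname{Var}F_s\le4\|W\|_{\rm op}\le C\sqrt p .
$$

Hence $P(F_s>EF_s+\sqrt s)\le C\sqrt p/s$. The sum of these probabilities over powers of two in $[p^{3/4}/2,p]$ is at most $Cp^{-1/4}$. Given $s\ge p^{3/4}$, choose a power of two $s'\in(s/2,s]$. Outside these events, $S_{(s)}^2\le F_{s'}^2/s'\le C\log(ep/s)$. ∎
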